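\documentclass[pre,aps,onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Tie}{\mathsf{T}}
\newcommand{\Los}{\mathsf{L}}
\newcommand{\Win}{\mathsf{W}}
\newcommand{\Av}{\mathcal{P}}

\begin{document}

\title{How much memory does a cooperation trap need?\\
Sharp thresholds for the iterated Rock-Paper-Scissors game}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the iterated Rock-Paper-Scissors game with payoffs $a>1$, $1$ and $0$ for a win, a tie and a loss, a player who commits to a strategy can trap a rational opponent into cooperating. The known traps use a memory of order $1/|a-2|$. We determine what is necessary when the strategy depends on the last $m$ rounds and the opponent maximizes his long-run average payoff. For $1<a<2$ we find the shortest memory for fair cooperation exactly. For $a=2+t\,9^{-m}$ and large $m$ we find two sharp transitions. No strategy earns more than the Nash payoff if $-4/3<t<4000/429$, and beyond these points the rescaled optimal gain grows linearly with $|t|$. Fair cooperation sets in at twice these values of $t$. For fixed $a\neq2$ that is not a Liouville number, the payoff lost through finite memory has exact order $m\,9^{-m}$.
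\end{abstract}

\maketitle

\section{Introduction}

Cooperation between selfish players rests on punishment, and a punisher has to remember that she is punishing. In a game with cyclic dominance this is hard for a player who sees only the last few rounds. Her severest punishment is to play completely at random, and random play soon erases every trace of the offence. If she leaves reminders in her own actions she becomes predictable, and the offender profits from it.

Bi and Zhou \cite{BZ} introduced cooperation-trap (CT) strategies for the iterated Rock-Paper-Scissors (RPS) game. Player X commits to a strategy to which player Y's best response is to cooperate. In their traps X answers a defection with $m$ rounds of random play, and $m$ must be of order $1/|a-2|$ when the payoff $a$ of a win approaches the constant-sum value $2$. They concluded that cooperation is hardest to enforce near this point. Their analysis covers particular families of strategies, so it does not tell how much of the difficulty belongs to the game itself.

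In this paper we optimize over all strategies that depend on the last $m$ rounds. The shortest memory that enforces fair cooperation turns out to be
\begin{equation}\label{eq:mstar}
m^*(a)=\Bigl\lceil \log_9\frac{8/3}{2-a}+o(1)\Bigr\rceil\quad(a\to2^-),\qquad
m^*(a)=\Bigl\lceil \log_9\frac{8000/429}{a-2}+o(1)\Bigr\rceil\quad(a\to2^+).
\end{equation}
For $a<2$ we obtain it exactly (Theorem~\ref{thm:exact}). At $a=1.999$ it is $4$, where the trap of Ref.~\cite{BZ} needs about $3000$ rounds. Our main result (Theorem~\ref{thm:window}) gives X's optimal payoff throughout the window $|a-2|\sim9^{-m}$ as $m\to\infty$, including the interval in which commitment is worth nothing at all. The same method gives the exact order of the loss caused by finite memory at fixed non-Liouville $a\ne2$ (Theorem~\ref{thm:fixed}).

The closest general work we know is that of Zuo and Tang \cite{ZT}, who computed optimal machine strategies for a committed player by a linear program and also studied players with unequal memories. Collina \emph{et al.} \cite{CAK} treated finite horizons. The bounded-memory folk theorem of Barlo \emph{et al.} \cite{BCS} for pure strategies concerns payoffs above the pure minmax level, and RPS has no such payoffs. Strategies that resume cooperation after a prescribed run of outcomes are known for the Prisoner's Dilemma \cite{HMCN}, and the role of memory in enforcing payoff relations against \emph{every} opponent is settled in Ref.~\cite{DM}. To our knowledge, these works do not give the thresholds obtained here.

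Several of our tools are borrowed. They are the exponential change of variables of stochastic control \cite{DE}, Li's gambling martingale for the occurrence of words \cite{Li}, and the Morse--Hedlund principle that a sequence with few subwords is periodic \cite{MH}. The factor $8/9$ below is the analogue of the correction for periodic words in the theory of escape rates \cite{BY}.

\section{The Rock-Paper-Scissors game with finite memory}

In each round X and Y choose actions $x,y\in\{R,P,S\}$. The winner gets $a>1$ and the loser $0$, and a tie gives $1$ to both. The Nash payoff is $g_0=(1+a)/3$. Let $Z$ be the set of the nine outcomes $z=(x,y)$, which we also call letters. A letter has type $\Win$, $\Tie$ or $\Los$ according as \emph{player Y} wins, ties or loses. Y's \emph{rent} $r(z)$ is his payoff minus $g_0$.

A strategy of memory $m\ge1$ consists of an initial \emph{state} in $Z^m$ and a mixed action $\sigma(\cdot|s)$ for each state $s\in Z^m$. After outcome $z$ the state becomes $sz$, obtained by appending $z$ and dropping the oldest letter. Player Y knows this strategy and is unrestricted. A best response maximizes his expected payoff per round $g_y$, defined as the lower limit of his expected averages. X's payoff $g_x$ is the upper limit of her expected averages.

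Let $V_m(a)$ be the supremum of $g_x$ over all strategies of memory $m$ and all best responses to them. Uniform play shows that $V_m\ge g_0$. We say that memory $m$ \emph{enforces fair cooperation} if some such pair gives $g_x=g_y=\max(1,a/2)$, and $m^*(a)$ is the least such $m$. Indifference of Y is thus resolved in X's favor, which strengthens our impossibility results. The strategies built for Theorems~\ref{thm:window} and \ref{thm:fixed} work against every best response.

If ties have frequency $\tau$ and the mean rent is $\bar r$, then adding the two payoffs gives
\begin{equation}\label{eq:gain}
\text{X's mean payoff}-g_0=(a-2)\bigl(\tfrac13-\tau\bigr)-\bar r .
\end{equation}
Throughout, $C$ denotes positive constants independent of $m$ and of the strategies.

\subsection{Tolls and potentials}

Put $Q=a^2-a+1$, and give each letter $z$ a number $\kappa_z$ according to its type:
\[
\kappa_\Tie=\frac{3(2-a)}{Q},\qquad \kappa_\Los=-\frac{3(a+1)}{Q},\qquad \kappa_\Win=\frac{3(2a-1)}{Q}.
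\]
At $a=2$ these are $0$, $-3$ and $3$. The \emph{toll} $\psi$ against an action $y_0$ is the mixed action in which X plays $x$ with probability $(1-\kappa_{(x,y_0)}\psi)/3$. It is well defined for $0\le\psi\le1/\kappa_\Win$, and for $|\psi|\le1/4$ when $a$ is near $2$.

Number the actions modulo $3$ so that $y$ beats $y-1$. Against a mixed action $p=\frac13+d$, the rent of $y$ is $r(p,y)=d_y+a\,d_{y-1}$. Substitution shows that a toll gives rent $-2\psi$ to $y_0$ and rent $\psi$ to each of the other two actions. The extreme toll $1/\kappa_\Win$ never uses the action that $y_0$ beats. Up to rotation it is the limiting memoryless CT strategy of Ref.~\cite{BZ}.

For a function $G$ on $Z$ write $\val G=\min_p\max_y\sum_xp_xG(x,y)$.

\begin{lemma}\label{lem:toll}
For $H>0$ and $z\in Z$,
\[
\val(r+H1_z)=\Phi_z(H):=\frac1{\max(\kappa_\Win,\;9/H+\kappa_z)} .
\]
\end{lemma}

\pf Let $z=(x_0,y_0)$ and $\psi=\Phi_z(H)$. Then $H(1-\kappa_z\psi)/3\ge3\psi$, with equality unless $\psi=1/\kappa_\Win$. Let Y play $y$ with probability $(1-\kappa_{(x_0,y)}\psi)/3$. By the same substitution his rent is $-2\psi$ against $x_0$ and $\psi$ against the other actions, so with the bonus he secures $\psi$. In the case of equality, the toll $\psi$ against $y_0$ holds him to $\psi$. Otherwise the extreme toll that avoids $x_0$ does so. \done

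The incentives of Y are described by a \emph{potential} $f$ on the states, satisfying
\begin{equation}\label{eq:bell}
\sum_x\sigma(x|s)\bigl[r(x,y)+f(s(x,y))\bigr]\le f(s)+\delta\qquad\text{for all }s,y .
\end{equation}
If $f$ is finite, summing over the rounds shows that Y's long-run rent is at most $\delta$. Conversely, every strategy has a potential. We use the convention $0\cdot\infty=0$.

\begin{lemma}\label{lem:pot}
Take a strategy of memory $m$ and a best response, with payoffs $g_x,g_y$. There are $\delta\in[0,g_y-g_0]$ and $f:Z^m\to[0,\infty]$ with $\min f=0$ that satisfy (\ref{eq:bell}). There is also a stationary irreducible Markov chain of states, generated by $\sigma$ and a stationary mixed strategy of Y, in which X's mean payoff is at least $g_x$ and the mean rent is $\bar r\ge\delta$. One of two cases holds.

\emph{Finite case:} $f<\infty$ on the chain, $\bar r=\delta$, and (\ref{eq:bell}) is an equality for all $(s,y)$ used by the chain.

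\emph{Infinite case:} $f=\infty$ on the chain.
\end{lemma}

\pf Y faces a finite Markov decision problem. Let $\gamma(s)$ be his optimal long-run rent from $s$. Uniform play gives $\gamma\ge0$. By the multichain optimality equations \cite[Ch.~9]{Put}, there is a real function $\chi$ such that, for all $s,y$ and with $s'$ the next state,
\[
\mathbb E[\gamma(s')|s,y]\le\gamma(s),\qquad \mathbb E[r+\chi(s')|s,y]\le\chi(s)+\gamma(s).
\]
Put $\delta=\min\gamma$. By the first inequality the set $\{\gamma=\delta\}$ cannot be left. On this set let $f$ be $\chi$ minus its minimum there, and elsewhere let $f=\infty$. This gives (\ref{eq:bell}).

Let $\pi$ be a limit of the expected empirical distributions of $(s,y)$, along times that realize $g_x$. It is invariant. If $s_1$ is the initial state, then $\pi(r)\ge\gamma(s_1)\ge\pi(\gamma)\ge\pi(r)$, by optimality and the two inequalities in turn. So the second inequality is tight on the support of $\pi$. On each irreducible component of $\pi$ the superharmonic function $\gamma$ is constant, and it therefore equals the mean rent. Choose the component that is best for X. \done

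For a word $w$ of length at most $m$, let $M(w)$ be the minimum of $f$ over the states that end with $w$. Since $f\ge0$, Eq.~(\ref{eq:bell}) and Lemma~\ref{lem:toll} give
\begin{gather}
f(s)\ge\max_y r(\sigma(\cdot|s),y)-\delta, \label{eq:expl}\\
M(wz)\ge H>0\ \Longrightarrow\ M(w)\ge\Phi_z(H)-\delta . \label{eq:back}
\end{gather}

\subsection{The shortest fair cooperation trap for $a<2$}

When $a<2$, fair cooperation means a tie in almost every round. Let X play $R$ whenever the last $m$ outcomes were all $(R,R)$. After a defection Y has to rebuild this run. If X played uniformly in the meantime, the value of the run would shrink by a factor $3$ for each missing letter. By charging a toll for each attempt she makes the factor about $9$, and this is the best possible.

\begin{theorem}\label{thm:exact}
Let $1<a<2$ and $\epsilon=2-a$. Put $H_0=a-1$ and, as long as $H_j>0$,
\[
H_{j+1}=\frac{H_j}{9+\kappa_\Tie H_j}-\frac{\epsilon}{3}.
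\]
Then $m^*(a)$ is the first $j$ with $H_j\le0$. In particular, memory $m$ enforces fair cooperation if $\epsilon\ge8/(3\cdot9^m+5)$, and does not if $\epsilon<8/(3\cdot9^m+8)$.
\end{theorem}

\pf Since $H_j<1$ and $\kappa_\Win<9$, the recursion reads $H_{j+1}=\Phi_\Tie(H_j)-\epsilon/3$. Note that $\epsilon/3$ is the rent of a tie.

Let $m$ be the first index with $H_m\le0$. Suppose that the state ends with exactly $m-j$ letters $(R,R)$. X plays $R$ if $j=0$, and otherwise she plays the toll $\Phi_\Tie(H_{j-1})$ against $R$. Put $f=\max(H_j,0)$. For $j\ge1$ the left side of (\ref{eq:bell}) equals $H_j+\epsilon/3$ for every $y$. For $j=0$ it equals $H_0+\epsilon/3=a-g_0$ for $y=R,P$ and is smaller for $y=S$. So (\ref{eq:bell}) holds with $\delta=\epsilon/3$. If X starts at $j=0$, always playing $R$ is a best response, and both players get $1$.

Conversely, suppose that memory $m$ enforces fair cooperation. Then $\delta\le\epsilon/3$ in Lemma~\ref{lem:pot}. At some state $s$ consisting only of ties X plays a pure action, since otherwise the frequency of non-ties would be bounded away from zero. By (\ref{eq:expl}), $f(s)\ge a-g_0-\epsilon/3=H_0$. Delete the letters of $s$ one at a time from the end. If $H_0,\dots,H_m$ were all positive, (\ref{eq:back}) would give $\min f\ge H_m>0$, a contradiction.

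Finally, $\kappa_\Tie\le3\epsilon$, $H_j\le9^{-j}$ and $H/9-\kappa_\Tie H^2/81\le H/(9+\kappa_\Tie H)\le H/9$. Hence
\[
1-\tfrac{\epsilon}{8}(3\cdot9^j+8)\le9^jH_j\le1-\tfrac{\epsilon}{8}(3\cdot9^j+5),
\]
which gives the two explicit conditions. \done

For example, one round of memory suffices for all $a\le7/4$. The unit-memory trap of Ref.~\cite{BZ} is fair up to $a=3/2$.

\subsection{Predictable states are rare}

To go further we must control arbitrary strategies, which might spread small biases over all $9^m$ states. An exponential transformation makes (\ref{eq:bell}) linear. Put $K=1/a+9a/Q$, and let $\langle\cdot\rangle$ be the uniform average over $Z$.

\begin{lemma}\label{lem:exp}
For every real $G$ on $Z$,
\[
-K^{-1}\ln\langle e^{-KG}\rangle\le\val(r+G)\le K^{-1}\ln\langle e^{KG}\rangle .
\]
The first inequality also holds when $G$ takes the value $+\infty$.
\end{lemma}

\pf Given $p=\frac13+d$, put $\rho_y=r(p,y)$. Then $\sum_y\rho_y=0$, $|\rho_y|<a$ and $|\rho|^2=Q|d|^2$. Let Y play $q_y=(1+\rho_y/a)/3$, which gives rent $r(p,q)=|\rho|^2/(3a)$. Let $I$ be the relative entropy of $p\otimes q$ with respect to the uniform law. Bounding relative entropy by $\chi^2$-distance in each factor,
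\[
I\le3|d|^2+|\rho|^2/(3a^2)=K\,r(p,q).
\]
The Gibbs inequality $I+K\,\mathbb E_{p\otimes q}G\ge-\ln\langle e^{-KG}\rangle$ now gives the first claim. For the second, exchange the players, change the signs of $r$ and $G$, and use the minimax theorem. \done

Let $\Av F(s)=\frac19\sum_zF(sz)$. For the potential of Lemma~\ref{lem:pot} put $F=1-e^{-Kf}$. Lemma~\ref{lem:exp} and (\ref{eq:bell}) give $\Av e^{-Kf}\ge e^{-K\delta}e^{-Kf}$, and hence
\begin{equation}\label{eq:lin}
\Av F\le F+K\delta,\qquad \min F=0 .
\end{equation}
Also $|d|\le|\rho|\le\sqrt6\max_y\rho_y$ and $\min(f,a)\le CF$. So (\ref{eq:expl}) bounds the \emph{bias} of X:
\begin{equation}\label{eq:bias}
\max_x\bigl|\sigma(x|s)-\tfrac13\bigr|\le C\bigl(F(s)+\delta\bigr).
\end{equation}

\begin{lemma}\label{lem:count}
Let $F$ be any function on $Z^m$ satisfying (\ref{eq:lin}). Let $U$ be a set of states whose suffixes of length $n\le m$ are distinct. Then
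\[
\sum_{s\in U}F(s)\le\tfrac98K\delta\,\bigl(9^m+|U|\,9^n\bigr).
\]
\end{lemma}

\pf The function $\xi=F+K\delta-\Av F$ is nonnegative, and its sum over all states is $9^mK\delta$. We have $\sum_{k<m}\Av^k\xi=F+mK\delta-\Av^mF$. Here $mK\delta-\Av^mF$ is constant, and evaluation at a zero of $F$ shows that it is nonnegative. Hence $F\le\sum_{k<m}\Av^k\xi$.

For $k\le m-n$, different states of $U$ have disjoint sets of $k$-step successors, so $\sum_U\Av^k\xi\le9^{m-k}K\delta$. For larger $k$ the same bound holds for each state separately. Sum over $k$. \done

From now on $n=\lfloor m/2\rfloor$, and the \emph{window} of a state is its suffix of length $n$. Given a threshold in $(0,\frac12]$, call a state \emph{high} if $F$ is at least that threshold. Let $\mathcal W$ be the set of windows of high states.

Given an integer $\ell_0<n/2$, call a window \emph{periodic} if it has a period $\ell\le\ell_0$. If a word $w_1\dots w_k$ with $k\ge2\ell_0$ has two periods $\ell,\ell'\le\ell_0$, then $w_{k+1-\ell}=w_{k+1-\ell-\ell'}=w_{k+1-\ell'}$. So both periods predict the same next letter. A \emph{break} is a round in which the window is periodic and the outcome is not the predicted letter.

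\begin{lemma}\label{lem:break}
The $n-2\ell_0$ windows that follow a break are non-periodic and pairwise distinct. Suppose also that $|\mathcal W|\le N<n-2\ell_0$ with $N\ge1$, and consider the chain of Lemma~\ref{lem:pot}. In the finite case, $f\le CN$ immediately after every break. In the infinite case there are no breaks.
\end{lemma}

\pf Let $\ell$ be a period before the break. For $j\le n-2\ell_0$, the $j$th window begins with $n-j\ge2\ell_0$ letters of period $\ell$, followed by an unpredicted letter. By the preceding remark it is not periodic. Its longest prefix of period $\ell$ has length exactly $n-j$, so the windows are distinct.

Consequently one of the first $N+1$ of them lies outside $\mathcal W$, and there $f\le K^{-1}\ln2$. This is impossible in the infinite case. In the finite case, sum the equality (\ref{eq:bell}) up to this bounded stopping time. \done

\subsection{The critical window: what no trap can achieve}

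\begin{theorem}\label{thm:window}
Let $a_m=2+t_m9^{-m}$, where $t_m\ne0$ and $t_m\to t\in\mathbb R$. Put $c_-=8/9$ and $c_+=4000/1287$.

(1) The optimal gain over the Nash payoff satisfies
\[
\lim_{m\to\infty}9^m\bigl[V_m(a_m)-g_0\bigr]=\max\Bigl(0,\;-\frac{2t}3-c_-,\;\frac t3-c_+\Bigr).
\]

(2) If $-4/3<t<4000/429$, then $V_m(a_m)=g_0$ exactly for all large $m$.

(3) For all large $m$, memory $m$ enforces fair cooperation if $t<-8/3$ or $t>8000/429$, and does not if $-8/3<t<8000/429$.
\end{theorem}

Equation~(\ref{eq:mstar}) follows from part (3) by passing to convergent subsequences, because a longer memory can imitate a shorter one.

We first explain the constants. Take $a=2$, a height $H$, and letters $z_1,z_2,\dots$ read \emph{backwards} from the end of a state. Define
\begin{equation}\label{eq:amp}
h_0=H,\qquad h_j=\Phi_{z_j}(h_{j-1}),\qquad A=\lim_{j\to\infty}9^jh_j .
\end{equation}
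We call $A$ the \emph{amplitude}. Since $h_1\le1/3$, we have $1/h_j=9/h_{j-1}+\kappa_{z_j}$ for $j\ge2$. We always take $H=2$ if $z_1$ has type $\Los$, and $H=1$ otherwise. Then
\[
\frac1A=\frac13+\sum_{j\ge2}\kappa_{z_j}9^{-j}\le\frac38\quad(z_1\text{ of type }\Los),\qquad
\frac1A=1+\sum_{j\ge1}\kappa_{z_j}9^{-j}\le\frac{11}8\quad(\text{otherwise}).
\]
The \emph{cost} of a periodic sequence of letters, or \emph{cycle}, is $8/9$ times the sum of the amplitudes of its distinct phases. A repeated tie has amplitude $1$ and cost $c_-$. A cycle of period two and types $\Win\Los$ has amplitude $10/13$ after the win and $30/11$ after the loss, so its cost is
\[
\frac89\Bigl(\frac{10}{13}+\frac{30}{11}\Bigr)=\frac89\cdot\frac{500}{143}=c_+ .
\]
We need two facts about costs.

(a) \emph{A cycle of cost less than $c_-$ is a single repeated letter of type $\Win$.} Indeed, two phases have total amplitude at least $16/11$, and a single letter of type $\Tie$ or $\Los$ has amplitude at least $1$.

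(b) \emph{A cycle of least period at least two that contains a letter of type $\Los$ costs at least $c_+$.} For period three or more, the total amplitude is at least $8/3+16/11$. For types $\Los\Los$ it is at least $16/3$, and for $\Los\Tie$ at least $8/3+1$. All of these exceed $500/143$.

\medskip
\noindent\emph{Proof of the impossibility statements in Theorem~\ref{thm:window}.}
Suppose that along a subsequence there are strategies and best responses with $g_x>g_0$. Apply Lemma~\ref{lem:pot}. Frequencies and expectations below refer to its chain. By (\ref{eq:gain}), $\delta\le\bar r\le|a_m-2|$, so $D=9^m\delta$ is bounded. Passing to a further subsequence, we may assume that $D\to D_\infty$ and that $t_m$ has constant sign. We claim that
\begin{equation}\label{eq:claim}
D_\infty\ge c_-\ \text{ if }t_m<0,\qquad D_\infty\ge c_+\ \text{ if }t_m>0 .
\end{equation}
By (\ref{eq:gain}), the claim bounds $\limsup9^m(g_x-g_0)$ by $-2t/3-c_-$ in the first case and by $t/3-c_+$ in the second. This proves the upper bound in (1), and it proves (2). Fair cooperation has $9^m(g_x-g_0)=-t_m/3$ or $t_m/6$, so the negative half of (3) follows too. It remains to prove (\ref{eq:claim}).

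\emph{Step 1: only a few windows matter.} Lemma~\ref{lem:count}, applied to one state, gives $F\le CD$. By (\ref{eq:bias}) every bias is at most $CD$. In particular $D>0$, since uniform play gives X exactly $g_0$.

Fix a small $\theta>0$, and use the threshold $\theta D$ for high states. Constants $C$ and $O(\cdot)$ will not depend on $\theta$, and $o(1)$ refers to $m\to\infty$ at fixed $\theta$. Lemma~\ref{lem:count} gives $|\mathcal W|\le N:=\lceil2K/\theta\rceil$ for large $m$. Call a window in $\mathcal W$ \emph{frequent} if its frequency is at least $\theta/N$.

The other windows in $\mathcal W$ have total frequency at most $\theta$, and states with window outside $\mathcal W$ have bias at most $C\theta D$. Whatever Y plays, both the expected rent and the deviation of the tie probability from $1/3$ are at most $C$ times the bias in absolute value. Therefore
\begin{equation}\label{eq:freq}
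\tau-\tfrac13=\mathbb E\bigl[1_{\rm tie}-\tfrac13;\ \text{frequent window}\bigr]+O(\theta D),\qquad
\bar r=\mathbb E\bigl[r;\ \text{frequent window}\bigr]+O(\theta D).
\end{equation}
A word of least period $\ell$ has frequency at most $1/\ell$. So frequent windows are periodic, with $\ell_0=\lceil N/\theta\rceil$. Each is a phase of one of finitely many cycles, and along a further subsequence the set of these phases does not depend on $m$.

\emph{Step 2: the potential along a cycle.} Fix a frequent window, of least period $\ell$, and an integer $J\ge\ell$. By Lemma~\ref{lem:break}, breaks have frequency $O(1/m)$. By Markov's inequality, the states at which the conditional probability of a break exceeds $m^{-1/2}$ have frequency $O(m^{-1/2})$. For large $m$ the chain therefore has a path $s_0,\dots,s_J$ that starts with the given window, has no break, and avoids those states.

At each $s_i$ one action of X has probability $1-o(1)$, so (\ref{eq:expl}) gives $f(s_i)\ge1-o(1)$. In the finite case $f\le CN$ after a break, and the equality (\ref{eq:bell}) gives
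\begin{equation}\label{eq:climb}
f(s_{i+1})\ge f(s_i)-r_i-o(1),
\end{equation}
where $r_i$ is the rent of the predicted letter. Hence $f(s_{i+1})\ge2-o(1)$ if that letter has type $\Los$. In the infinite case this is trivial.

The cycle cannot be a single repeated letter of type $\Los$. If it were, the chain would have breaks, because $\bar r\ge0$. We would then be in the finite case. All rents before the next break are negative, so summing (\ref{eq:bell}) up to that break gives $f(s_J)\le CN$. But (\ref{eq:climb}) gives $f(s_J)\ge J-o(1)$, and $J$ is arbitrary.

\emph{Step 3: the cycle costs at most $D_\infty$.} Fix $j$, and delete the last $j$ letters from $s_1,\dots,s_\ell$. The resulting words $w_1,\dots,w_\ell$ have distinct suffixes of length $\ell$. Step 2 and (\ref{eq:back}) give $M(w_i)\ge h^{(i)}_j-o(1)$, where $h^{(i)}_j$ is defined by (\ref{eq:amp}) for the phase of $s_i$.

The function $1-e^{-KM}$ on $Z^{m-j}$ again satisfies (\ref{eq:lin}), as one sees by applying (\ref{eq:lin}) at a state that attains $M(w)$. Lemma~\ref{lem:count}, with $m-j$ and $\ell$ in place of $m$ and $n$, gives in the limit $m\to\infty$
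\[
\sum_{i=1}^{\ell}\bigl(1-e^{-Kh_j^{(i)}}\bigr)\le\tfrac98KD_\infty9^{-j}.
\]
Multiply by $9^j/K$ and let $j\to\infty$. The total amplitude is at most $\frac98D_\infty$, as asserted.

\emph{Step 4: conclusion.} If any frequent window exists, then $D_\infty>0$ by Step 3. Errors $o(1)$ coming from frequent windows can therefore be absorbed in $O(\theta D)$.

Suppose that $t_m<0$ and $D_\infty<c_-$. By (a), every frequent window predicts a letter of type $\Win$. Then (\ref{eq:freq}) gives $\tau-\frac13\le C\theta D$.

Suppose that $t_m>0$ and $D_\infty<c_+$. By (b) and Step 2, no frequent window predicts a letter of type $\Los$. Since $\bar r\to0$, the second formula in (\ref{eq:freq}) shows that those predicting type $\Win$ have total frequency $O(\theta D)$. The rest predict ties, so the first formula gives $\frac13-\tau\le C\theta D$.

In both cases (\ref{eq:gain}) yields $9^m(g_x-g_0)\le(C|t_m|\theta-1)D$, which is negative for small $\theta$. This contradiction proves (\ref{eq:claim}). \done

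\subsection{The critical window: optimal traps}

We now construct strategies that attain these bounds. Y will be induced to play $R$ in every round, and from here on $\Tie$, $\Los$, $\Win$ also denote the letters $(R,R)$, $(P,R)$, $(S,R)$.

For $t<0$ there is one \emph{target} state, $\Tie^m$. For $t>0$ there are two, the alternating words in $\Win$ and $\Los$. The target ending in $\Tie$ or $\Win$ is called the \emph{base}. The \emph{reward state} is reached from the base by the letter $\Win$. Rare visits to it let X adjust Y's rent upwards.

We prove the following. Fix a small $\zeta>0$, put $\delta_0=(1+\zeta)c_\pm9^{-m}$ with the sign of $t$, and let $\delta_0\le\delta=O(9^{-m})$. \emph{For large $m$ there is a strategy against which every best response has rent $\delta$ and spends a fraction $1-o(1)$ of the time in the targets. If $\delta$ is the mean rent of the target cycle, that fraction is $1$.}

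Taking $\delta=\delta_0$ in (\ref{eq:gain}) and then letting $\zeta\to0$ gives the lower bound in (1). Taking $\delta=(2-a_m)/3$ or $(a_m-2)/6$ gives the positive half of (3).

\emph{The potential.} For a target $i$, let $h^{(i)}_j$ and $A_i$ be given by (\ref{eq:amp}), and let $i'$ be the next target in the cycle. Put $b_i=(1+\zeta)(A_i-A_{i'}/9)$. These numbers are positive, and their sum is $9^m\delta_0$. Following Li \cite{Li}, define
\[
B(s)=\sum_i\sum_{k=1}^{m}b_i\,9^{k-m}\,1[\,s\text{ ends with the first }k\text{ letters of target }i\,].
\]
If $s$ is not a target, then $\sum_zB(sz)=9(B(s)+\delta_0)$, and at most two terms of this sum are nonzero.

Say that $s$ has \emph{level} $j$ if its longest suffix that begins a target has length $m-j$. For $j<m$ this suffix determines the target $i$. For fixed $j$, the sum defining $B(s)$ telescopes and tends to $(1+\zeta)A_i9^{-j}$.

Put $\varphi(b)=b/(1+b)$, and fix $J\ge2$ so large that $\varphi((1+\zeta)A_i9^{-J})>h_J^{(i)}$ for each $i$. Let $\eta>0$ be small. Define $f$ as follows.
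\begin{itemize}
\item At the reward state $f=\eta$. At all other states of level at least $J$, $f=\varphi(B)$.
\item At the base $f=1+\eta/2$. At the other target, if there is one, $f=1+\eta/2+r(\Win)-\delta$.
\item At level $1\le j<J$ with target $i$, $f=\tilde h^{(i)}_j$, a constant chosen below.
\item The exception is level $1$ for the target ending in $\Los$, which we call the \emph{gate}. There X plays the extreme toll against $S$, which avoids $P$, and $f=1/\kappa_\Win+\eta\,\sigma(S|s)-\delta$. This tends to $(1+\eta)/3$.
\end{itemize}
Note that $f=0$ after any round in which $y\ne R$.

\emph{Tolls.} Say that a toll $\psi$ against $R$ \emph{covers} $s$ if
\begin{equation}\label{eq:cover}
\sum_{z\in\{\Tie,\Los,\Win\}}\frac{1-\kappa_z\psi}{3}\,f(sz)\le3\psi .
\end{equation}
We claim that every state, other than the targets and the gate, is covered by a toll with $0<\psi<f(s)+\delta$.

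At a level greater than $J$, put $b=B(s)+\delta_0$ and $\psi=\varphi(b)$. Concavity gives $\sum_zf(sz)\le2\varphi(9b/2)=9b/(1+9b/2)$. For large $m$ we have $1-\kappa_z\psi\le1+\frac72\psi=(1+9b/2)/(1+b)$. Together these give (\ref{eq:cover}), and $\psi<\varphi(B(s))+\delta_0\le f(s)+\delta$.

At a level $1\le j\le J$, one letter leads to level $j-1$. The others lead to states with $f=O(9^{-m})$, or possibly to the reward state if $j=1$. At $a=2$ and $\eta=0$, with the heights $h^{(i)}_{j-1}$ and without the $O(9^{-m})$ terms, the toll $h^{(i)}_j$ gives equality in (\ref{eq:cover}) and larger tolls give strict inequality. Here we use that the gate is excluded, since it is the only place where the maximum in $\Phi$ equals $\kappa_\Win$.

By continuity, for small $\eta$ we can choose $\tilde h^{(i)}_1,\dots,\tilde h^{(i)}_J$ in turn, arbitrarily close to $h^{(i)}_1,\dots,h^{(i)}_J$, so that the toll $\tilde h^{(i)}_j$ covers level $j$ for all large $m$. By the choice of $J$ we may keep $\tilde h^{(i)}_J<f$ at level $J$. This proves the claim.

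Under a covering toll, the left side of (\ref{eq:bell}) for $y=R$ is at most $\psi<f+\delta$. Under the toll $-(f+\delta)/2$ it is at least $f+\delta$. X uses an intermediate toll $\psi'$ for which it equals $f+\delta$. The actions $P$ and $S$ then give $\psi'<f+\delta$. All these tolls satisfy $|\psi'|\le1/8$.

At the gate, the definition of $f$ gives equality for $R$ and strict inequality for $P$ and $S$.

\emph{The targets.} At the target ending in $\Los$, X plays $S$, and again there is equality for $R$ only.

At the base, continuing the cycle gives $r+f(s')-f(s)=O(9^{-m})$. The letter $\Win$ gives $\eta/2+o(1)$, and the remaining letter gives at most $-1+o(1)$. By mixing in one of these two letters with probability $O(9^{-m})$, X makes the expectation exactly $\delta$. No mixing is needed if $\delta$ is the mean rent of the cycle. The actions $P$ and $S$ give at most $1+o(1)<f$.

\emph{Best responses.} Thus (\ref{eq:bell}) holds everywhere, with equality exactly for $y=R$. Y's optimal rent is $\delta$, and every best response plays $R$ with frequency one. Its state frequencies are therefore stationary for the chain in which Y always plays $R$.

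In that chain each of the three letters has probability at least $1/5$ under the tolls, and $\Tie$ has probability at least $1/5$ at the gate. From any non-target state, the letter $\Tie$ followed by the letters of the base leads to a target without entering the gate. So the mean return time is at most $(m+1)5^{m+1}$. The targets are left at rate $O(9^{-m})$, and never when there is no mixing. Hence the fraction of time spent outside them is $o(1)$, or zero, respectively. This completes the proof of Theorem~\ref{thm:window}. \done

\subsection{The price of finite memory at a fixed payoff parameter}

Now fix $a\ne2$. For $a<2$ put $V=(1+3a-a^2)/3$ and $\lambda=a-1$. For $a>2$ put $V=(2a-1)/3$ and $\lambda=1$. If $u$ is X's payoff in one round, then
\begin{equation}\label{eq:dual}
u(z)+\lambda r(z)\le V .
\end{equation}
Equality fails for exactly one \emph{wasteful} type, which is $\Win$ for $a<2$ and $\Tie$ for $a>2$. So $V$ is the most X can get while leaving Y a nonnegative rent. It is the value of the linear program for unrestricted commitment \cite{ZT,CAK}.

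\begin{theorem}\label{thm:fixed}
Let $a>1$, $a\ne2$. Then $V-V_m(a)\le Cm\,9^{-m}$. If $a$ is not a Liouville number, for example if it is rational, then also $V-V_m(a)\ge m\,9^{-m}/C$ for all large $m$. Here $C$ depends on $a$. The lower bound fails for a dense set of $a$.
\end{theorem}

\pf \emph{Upper bound.} Let $z_+$ be the letter $\Tie$ if $a<2$ and $\Win$ if $a>2$, so that $r(\Los)<0<r(z_+)$. Let $\mathcal T$ be any set of states written in the letters $\Los$ and $z_+$. We first show that X can keep the play outside $\mathcal T$ forever at a rent of at most $\delta_0=K^{-1}e^{Ka}|\mathcal T|9^{1-m}$. Put
\[
B(s)=e^{Ka}\sum_{w\in\mathcal T}\sum_{k=1}^{m-1}9^{k+1-m}\,1[\,s\text{ ends with the first }k\text{ letters of }w\,],\qquad f=K^{-1}\ln(1+B).
\]
If $s\notin\mathcal T$ has a successor in $\mathcal T$, then $f(s)\ge a$. There X plays the action that occurs in neither $\Los$ nor $z_+$, so the next state lies outside $\mathcal T$ and has $f=0$. At any other $s\notin\mathcal T$ we have $\Av B=B+K\delta_0$, and Lemma~\ref{lem:exp} provides a suitable mixed action. In both cases (\ref{eq:bell}) holds with $\delta_0$.

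Suppose that inside $\mathcal T$ X follows a rule which, against $R$, is an irreducible chain on $\mathcal T$ with mean rent $\bar r>\delta_0$. Any other action of Y leaves $\mathcal T$ for good. So every best response always plays $R$, and X earns $V-\lambda\bar r$.

Take for $\mathcal T$ the $2m$ words with at most one change of letter. X repeats her last action, except that she switches with some probability at each of the two constant words. These two probabilities can produce any letter frequency in $(0,1)$. For large $m$ choose them so that $\bar r=2\delta_0$.

\emph{Exceptional parameters.} By Baire's theorem there is a dense set of $a$ such that, for infinitely many $\ell$, some cycle of length $\ell$ in $\Los$ and $z_+$ has mean rent $0<\bar r<9^{-\ell^2}$. Let $\mathcal T$ consist of its phases, and let $m$ be minimal with $K^{-1}e^{Ka}\ell\,9^{1-m}<\bar r$. Then $\ell\le C\sqrt m$, and $V-V_m\le\lambda\bar r\le C\sqrt m\,9^{-m}$.

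\emph{Lower bound.} Suppose that $g_x\ge V-\eta m9^{-m}$, where $\eta$ is a small constant and $m$ is large. Constants $C$ will not depend on $\eta$. Apply Lemma~\ref{lem:pot}. By (\ref{eq:dual}), both $\bar r$ and the frequency of the wasteful type are at most $C\eta m9^{-m}$.

By (\ref{eq:bias}) we can fix a constant threshold for high states so that, at all other states, each action of X has probability at least $1/4$. Windows outside $\mathcal W$ then have frequency $\nu\le C\eta m9^{-m}$. In particular $N=|\mathcal W|\ge1$. Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:N}
N\le C9^m\delta\le C\eta m .
\end{equation}
Thus $\delta>0$, and $N\le n/6$ if $\eta$ is small. Take $\ell_0=N$.

By Lemma~\ref{lem:break}, each break is followed by at least $n-3N$ windows outside $\mathcal W$ before the next break. So breaks have frequency $\beta\le2\nu/n\le C\eta9^{-m}$. Among $N+1$ consecutive windows in $\mathcal W$ two coincide and are therefore periodic, and periodicity persists until a break. So non-periodic windows have frequency at most $(N+1)(\nu+\beta)\le Cm^29^{-m}$.

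The \emph{drift} of a periodic window is the mean rent over one period. We claim that some drift lies in $(0,Cm^29^{-m}]$. In the infinite case $\nu=\beta=0$, the play is periodic, and $\bar r$ is such a drift.

In the finite case let $E$ be the event that the current window is periodic with drift at most $0$. Without a break this property passes to the next state $s'$. Stationarity, $f\ge0$ and Lemma~\ref{lem:break} give $\mathbb E[f(s')-f(s);E]\le CN\beta$. Hence, by the equality (\ref{eq:bell}),
\begin{equation}\label{eq:E}
\delta\,\mathbb P(E)\le\mathbb E[r;E]+CN\beta .
\end{equation}
Over a run of periodic windows, the total rent differs from length times drift by at most $CN$, and each run that ends does so with a break. By the ergodic theorem, $\mathbb E[r;E]\le CN\beta$. Now (\ref{eq:N}) and (\ref{eq:E}) give $\mathbb P(E)\le C9^m\beta\le C\eta$, and (\ref{eq:E}) also gives $\mathbb E[r;E]\ge-CN\beta$.

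For small $\eta$, windows of positive drift therefore have frequency at least $1/2$. If $d$ is the least positive drift that occurs, then $\bar r\ge d/2-Cm^29^{-m}$. This proves the claim.

Every drift has the form $(i+ja)/(3\ell)$ with integers $1\le\ell\le m$ and $|i|,|j|\le2m$. If $a$ is not a Liouville number, a positive number of this form is at least $m^{-C}$ for large $m$. This contradicts the claim. \done

\section{Discussion}

The difficulty near $a=2$ found in Ref.~\cite{BZ} is a property of the game, but it costs only a logarithmic amount of memory. A memory of $m$ rounds leaves an interval of length about $10.66\times9^{-m}$ in which commitment gains nothing. In the limit X has no use for partial cooperation. She either plays at random or pays the whole cost $c_\pm9^{-m}$ of guarding one cycle, so the tie frequency of our optimal strategies jumps from $1/3$ to $1$ or to $0$. The interval extends about seven times farther above $a=2$ than below it, because taking turns yields half the surplus of tying and costs about $3.5$ times as much to guard.

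Between the onset of profit and the threshold for fairness, the trapped player earns more than the designer of the trap. Beyond that threshold his rent stays near $c_\pm9^{-m}$ and X takes the rest. It was suggested in Ref.~\cite{BZ} that X cannot earn more than Y. Without memory restrictions the contrary already follows from Ref.~\cite{ZT}, and our construction shows that near $a=2$ the advantage needs asymptotically no more memory than fairness does.

Our lower bounds apply to strategies that are functions of the last $m$ outcomes. They do not apply to a player with a hidden internal state, such as a random timer. The traps of Ref.~\cite{BZ} use a counter with $m+1$ values. So does the trap of Theorem~\ref{thm:exact}, and its exponential improvement holds under that measure of memory as well.

We have not decided parts (2) and (3) of Theorem~\ref{thm:window} at the endpoints, nor found $m^*(a)$ exactly for each $a>2$. We have also assumed a perfectly patient opponent who makes no mistakes. How discounting and errors move the thresholds remains open.

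\end{document}
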